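# Short proofs for distributed quantile regression with missing covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan, Zhou, Zhou, Tong and Lin proposed two distributed algorithms for weighted quantile regression, IPW-ADMM and IPW-renewable, and stated one theorem for each. This paper gives short proofs of both. The convergence of IPW-ADMM, under the original saddle point assumption, follows from one orthogonality identity. The consistency and asymptotic normality of IPW-renewable follow together from one deterministic induction. This second proof takes i.i.d. data, given weights and a growing first block, and puts no restriction on the number or sizes of the later blocks. With a fixed bandwidth it needs second moments and a nonsingular Hessian. With shrinking bandwidths it also needs eighth moments, a symmetric kernel of finite variance and a regular residual density. Under further moment conditions, estimated weights give the same limit about the first-order target that they induce.

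**Keywords** ADMM · Missing covariates · Renewable estimation · Weighted quantile regression

## 1 Introduction

Biomedical data are often spread over many sites and have incomplete covariates. Quantile regression (QR) for such data can be based on the complete cases, each weighted by the inverse of its probability $\pi(z,\gamma)$ of being complete given the always observed variables $z$ [2]. The check loss $\rho_\tau(u)=u\{\tau-1(u<0)\}$ is positively homogeneous, so the weights can be absorbed into the data. Throughout, $(y_i,x_i)$ denotes a complete case divided by its probability, and the weighted QR problem is
$$\min_\beta\sum_i\rho_\tau(y_i-x_i^T\beta).$$
Fan et al. [1] give a parallel and a sequential algorithm for this problem, with one theorem for each. Neither theorem is subordinate to the other, so I prove both. Their proofs are in a supplement that I have not seen, and my comparisons rest on their main text and the literature.

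For IPW-ADMM, [1] uses the reduction of three blocks to two [4] and the Lyapunov technique of [3]. That technique combines three separate inequalities, and convergence of the iterates needs a further argument. The other standard route identifies ADMM with Douglas–Rachford splitting on the dual problem and applies monotone operator theory [5, 6]. Here the local update is an orthogonal projection, which makes the algorithm a form of Spingarn's partial inverse method [7]. The orthogonality idea in Sect. 2 is his, and the closing step is the usual Fejér argument. The saving is that one identity replaces the dual problem, the resolvent calculus and the separate estimates of the objective.

Renewable estimation is due to Luo and Song [8], who prove consistency by induction and then obtain normality from a second expansion with quadratic remainders. Versions for smoothed QR [9] appear in [10, 11]. Among recent results allowing many blocks, Cao et al. [12] treat expectiles with bounded covariates. Weng et al. [13] treat the harder high-dimensional QR problem, with sub-Gaussian covariates, a twice differentiable kernel and a lower bound on every block size.

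The proof in Sect. 3 has a single induction. It borrows the representation of past blocks by their tangents, which is implicit in [8] and explicit in [13, 14], and the familiar use of convexity to trap a root in a ball [15]. The ingredient that I have not seen elsewhere is the choice of radii for these balls. With this choice, one inequality gives existence, uniqueness, consistency and the linear expansion. No rate for the Hessians, exponential inequality or empirical process bound is needed.

Theorem 1 is proved exactly as stated in [1]. The second theorem of [1] leaves its asymptotic regime and its moment and density conditions unstated, and Assumption 1 below supplies them. Sections 2 and 3 treat the two algorithms in turn, and Sect. 4 concludes. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $C$ for constants.

## 2 The IPW-ADMM algorithm

### 2.1 ADMM formulation

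Site $m=1,\dots,M$ holds the weighted data $(y_m,X_m)$. With $\rho_\tau$ summed over coordinates, the problem is
$$\min\sum_m\rho_\tau(r_m)\quad\text{s.t.}\quad\beta_m=\beta,\quad r_m=y_m-X_m\beta_m\quad(m=1,\dots,M).\tag{1}$$
Its Lagrangian is
$$\mathcal L_0=\sum_m\{\rho_\tau(r_m)+u_m^T(\beta_m-\beta)+v_m^T(y_m-X_m\beta_m-r_m)\}.$$
The augmented Lagrangian adds $\eta/2$ times the squared constraint violations, where $\eta>0$. One iteration minimizes it over $\beta$, then over the $r_m$, then over the $\beta_m$. It then adds $\eta$ times the violations to $(u_m,v_m)$. These are the updates (11)–(15) of [1].

Stack the variables over the sites as
$$a=(\beta,r_m)_m,\qquad c=(\beta_m,\;y_m-X_m\beta_m)_m,\qquad\lambda=\eta^{-1}(u_m,v_m)_m.$$
Then $a$ ranges over a linear space $\mathcal V$ and $c$ over an affine space $\mathcal C$. Put $\ell(a)=\eta^{-1}\sum_m\rho_\tau(r_m)$. Problem (1) is to minimize $\ell$ on $\mathcal V\cap\mathcal C$, and $\mathcal L_0=\eta\{\ell(a)+\langle\lambda,c-a\rangle\}$. No term couples $\beta$ with the $r_m$, so the iteration reads
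$$\begin{aligned}a^{k+1}&=\arg\min_{a\in\mathcal V}\ \ell(a)+\tfrac12|c^k+\lambda^k-a|^2,\\ c^{k+1}&=\arg\min_{c\in\mathcal C}\ |c+\lambda^k-a^{k+1}|^2,\\ \lambda^{k+1}&=\lambda^k+c^{k+1}-a^{k+1}.\end{aligned}\tag{2}$$

### 2.2 Convergence theory

**Theorem 1** *If $\mathcal L_0$ has a saddle point, then from any starting point $(\beta^k,r_m^k,\beta_m^k)$ converges to a solution of (1), and $\sum_m\rho_\tau(r_m^k)$ converges to the minimum.*

*Proof* Write $g\in\partial\ell(a)$ if $a\in\mathcal V$ and $\ell(b)\ge\ell(a)+\langle g,b-a\rangle$ for all $b\in\mathcal V$. Write $\lambda\perp\mathcal C$ if $\lambda$ is orthogonal to all differences of points of $\mathcal C$. Varying $\lambda$, $c$ and $a$ in turn shows that the saddle points are exactly the triples $(\bar c,\bar c,\bar\lambda)$ with
$$\bar c\in\mathcal V\cap\mathcal C,\qquad\bar\lambda\perp\mathcal C,\qquad\bar\lambda\in\partial\ell(\bar c).\tag{3}$$

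The two minimizations in (2) give $g^{k+1}:=c^k+\lambda^k-a^{k+1}\in\partial\ell(a^{k+1})$ and $\lambda^{k+1}\perp\mathcal C$. The last line of (2) gives
$$a^{k+1}=c^{k+1}+(\lambda^k-\lambda^{k+1}),\qquad g^{k+1}=\lambda^{k+1}+(c^k-c^{k+1}).\tag{4}$$
Put $s^k=(c^k,\lambda^k)$, and let $\bar s=(\bar c,\bar\lambda)$ satisfy (3). Add the subgradient inequalities at $a^{k+1}$ and $\bar c$, and substitute (4). For $k\ge1$, differences of $c$'s are orthogonal to differences of $\lambda$'s, so
$$0\le\langle a^{k+1}-\bar c,\;g^{k+1}-\bar\lambda\rangle=\langle s^{k+1}-\bar s,\;s^k-s^{k+1}\rangle.$$
Equivalently,
$$|s^{k+1}-\bar s|^2+|s^k-s^{k+1}|^2\le|s^k-\bar s|^2.\tag{5}$$

Thus $(s^k)$ is bounded and $s^k-s^{k+1}\to0$. Let $(c^\infty,\lambda^\infty)$ be a cluster point. By (4), $(a^k,g^k)$ tends to the same point along the same subsequence, so this point satisfies (3). Taking it as $\bar s$ in (5) shows that the whole sequence converges to it.

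Hence $a^k$ and $c^k$ both tend to $c^\infty$. For $b\in\mathcal V\cap\mathcal C$ we have $\ell(b)\ge\ell(c^\infty)+\langle\lambda^\infty,b-c^\infty\rangle=\ell(c^\infty)$, so the limit is optimal. The objective converges by continuity. $\square$

*Remark 1* A saddle point always exists, since (1) is equivalent to a feasible linear program that is bounded below. The proof uses the updates as defined by minimization. In the closed form for $r_m^{k+1}$ printed in [1], the second bracket should read $[-w_m^k-(1-\tau)\mathbf 1/\eta]_+$.

## 3 The IPW-renewable algorithm

### 3.1 Update of the QR parameter

Fix the weight parameter at $\gamma_0$ until Sect. 3.3, and condition on the missingness indicators. The weighted complete cases $(y_i,x_i)$ are then i.i.d., with $x_i\in\mathbb R^p$ and $p$ fixed. Block $m$ contains $n_m$ of them. Put $N_m=n_1+\dots+n_m$ and $n=N_M$, which is the $n^*$ of [1].

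Let $K$ be a kernel with distribution function $\mathcal K$, and let $h_m$ be the bandwidth of block $m$. For a target $\beta_0$, write $e=\beta-\beta_0$ and $\varepsilon_i=y_i-x_i^T\beta_0$. An observation in block $m$ has smoothed score and Hessian
$$q_i(e)=x_i\Big\{\mathcal K\Big(\frac{x_i^Te-\varepsilon_i}{h_m}\Big)-\tau\Big\},\qquad\nabla q_i(e)=\frac{x_ix_i^T}{h_m}K\Big(\frac{x_i^Te-\varepsilon_i}{h_m}\Big).$$
Let $Q_m$ be the sum of the $q_i$ over block $m$. It is the gradient of a convex function. Starting from $H_0=0$, the algorithm defines $e_m=\hat\beta^{(m)}-\beta_0$ as the root of
$$G_m(e)=Q_m(e)+H_{m-1}(e-e_{m-1}),\tag{6}$$
and sets $H_m=H_{m-1}+\nabla Q_m(e_m)$.

### 3.2 Statistical property of the estimator

The score $Q$ in the theorem of [1] can be the smoothed score or, with shrinking bandwidths, the unsmoothed one. We cover both.

**Assumption 1.**

- (a) $E\,Q(\beta_0)=0$.
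- (b) $K$ is a bounded Lipschitz probability density.
- (c) $n_1\to\infty$, while $M$ and $n_2,\dots,n_M$ may vary arbitrarily.
- (d) $\pi(z,\gamma_0)\ge c_\pi>0$.
- (e) $E|x|^2<\infty$ and $A$ is nonsingular.

Here $Q$ and $A$ are given by one of the following cases.

**(F)** *Fixed bandwidth.* All $h_m$ equal $h$, $Q(\beta)=x\{\mathcal K((x^T\beta-y)/h)-\tau\}$, and $A=E\,\nabla Q(\beta_0)$.

**(S)** *Shrinking bandwidths.* Here $Q(\beta)=x\{1(y<x^T\beta)-\tau\}$, $h_m\ge N_m^{-1/3}$ and $\max_mh_mN_m^{1/4}\to0$. The kernel is symmetric with finite variance, and $E|x|^8<\infty$. The residual $\varepsilon$ has a density $f$. The function $b(u)=f(u)E[x\mid\varepsilon=u]$ satisfies $|b(u)-b(0)|\le C|u|$. The function $A(u)=f(u)E[xx^T\mid\varepsilon=u]$ is bounded and continuous at $0$, and $A=A(0)$.

**Theorem 2** *Under Assumption 1, with probability tending to one every equation (6) has a unique root. Moreover, $\hat\beta^{(M)}\to_p\beta_0$ and*
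$$\sqrt n\,(\hat\beta^{(M)}-\beta_0)\to_d\mathcal N(0,A^{-1}\Sigma A^{-1}),\qquad\Sigma=E[Q(\beta_0)Q(\beta_0)^T].$$

*Remark 2* Conditions (a)–(d) correspond to Assumption 1 of [1], and (e) makes the covariance meaningful. Condition (c) is my reading of "the initial estimator is consistent". That estimator drops out of (6) because $H_0=0$, and [1] computes it from the first block. The same reading is used in [12].

The bandwidth range in (S) contains that of [1]. The distributional conditions in (S) are mine. They hold for sub-Gaussian covariates with a bounded Lipschitz conditional density $f(\cdot\mid x)$, as is usual in smoothed QR [9, 13]. In that case $A=E[f(0\mid x)xx^T]$ is the derivative of the population score. They are stated marginally because a conditional density given the weighted covariates need not exist when the weights involve the response.

#### 3.2.1 A deterministic induction

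Let $\mu>0$ be the smallest eigenvalue of $A$, and define
$$S_m=\sum_{j\le m}Q_j(0),\qquad\omega_j=\sup_{|e|\le N_j^{-2/5}}\|\nabla Q_j(e)-\nabla Q_j(0)\|,$$
$$\Delta=\max_m\frac1{N_m}\Big\{\Big\|\sum_{j\le m}\nabla Q_j(0)-N_mA\Big\|+\sum_{j\le m}\omega_j\Big\},$$
$$U=\max_m\frac{|S_m|}{N_m^{3/5}},\qquad\Lambda=1+\frac2\mu\max_m\frac{|S_m|}{N_m^{1/4}}.$$
None of these quantities involves the estimates. Comparison with an integral gives
$$\sum_{j\le m}\frac{n_j}{N_j^\kappa}\le\frac{N_m^{1-\kappa}}{1-\kappa}\quad(0<\kappa<1),\qquad\sum_{j\le M}\frac{n_j}{N_j^\kappa}\le\frac{\kappa N_1^{1-\kappa}}{\kappa-1}\quad(\kappa>1).\tag{7}$$

**Lemma 1** *If $\Delta\le\mu/20$ and $U\le\mu/2$, then every $G_m$ has a unique root, and $|S_M+nAe_M|\le9\Delta\Lambda n^{1/4}$.*

*Proof* Take the radii
$$\delta_m=\min\{N_m^{-2/5},\;\Lambda N_m^{-3/4}\}.$$
Then $|S_m|\le\frac\mu2N_m\delta_m$, the $\delta_m$ are nonincreasing, and the $N_m^{3/4}\delta_m$ are nondecreasing. The partial sums of $\omega_j$ are at most those of $\Delta n_j$. Summation by parts and (7) therefore give
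$$\sum_{j\le m}\omega_j\delta_j\le\Delta\sum_{j\le m}n_j\delta_j\le\Delta N_m^{3/4}\delta_m\sum_{j\le m}n_jN_j^{-3/4}\le4\Delta N_m\delta_m.\tag{8}$$

Suppose that roots with $|e_j|\le\delta_j$ have been found for all $j<m$. Then
$$G_m(e)=Q_m(e)+\sum_{j<m}\{Q_j(e_j)+\nabla Q_j(e_j)(e-e_j)\}.$$
Indeed, the sum is affine with slope $H_{m-1}$, and by the same identity for $m-1$ it takes the value $G_{m-1}(e_{m-1})=0$ at $e_{m-1}$.

Let $|e|\le\delta_m$. The $j$th summand differs from $Q_j(0)+\nabla Q_j(0)e$ by at most $\omega_j(|e|+2\delta_j)$. For $j=m$, the term $Q_m(e)$ differs from that expression by at most $\omega_m|e|$. Hence (8) yields
$$|G_m(e)-S_m-N_mAe|\le9\Delta N_m\delta_m.\tag{9}$$
On the sphere $|e|=\delta_m$ it follows that
$$e^TG_m(e)\ge N_m\delta_m^2(\mu-\mu/2-9\Delta)>0.$$
So the convex function with gradient $G_m$ attains its minimum over the ball at an interior point $e_m$, which is a root. Its Hessian there is within $\Delta N_m$ of $N_mA$ and hence positive definite, so there is no other root. This completes the induction. Now take $m=M$ and $e=e_M$ in (9). $\square$

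#### 3.2.2 Sums of independent terms

Besides the law of large numbers and the central limit theorem, we use only the Hájek–Rényi inequality [16]. For independent centered real variables $\zeta_j$, constants $0<w_1\le\dots\le w_M$ and $t>0$, it states that
$$P\Big(\max_m w_m^{-1}\Big|\sum_{j\le m}\zeta_j\Big|\ge t\Big)\le t^{-2}\sum_jw_j^{-2}E\zeta_j^2.\tag{10}$$
We apply it to each coordinate of a block sum.

**Lemma 2** *Under Assumption 1, $U\to_p0$, $\Lambda=O_p(n^{1/4})$, $\Delta\to_p0$ and $n^{-1/2}S_M\to_d\mathcal N(0,\Sigma)$.*

*Proof* Since $|q_i(0)|\le|x_i|$, (10) and (7) with $w_m=N_m^{3/5}$ and $w_m=N_m^{1/4}$ give the first two claims with $S_m-ES_m$ in place of $S_m$. For $i$ in block $j$, put
$$\xi_i=\sup_{|e|\le N_j^{-2/5}}\|\nabla q_i(e)-\nabla q_i(0)\|.$$
The sum of the $\xi_i$ over block $j$ bounds $\omega_j$. Both $\xi_i$ and $\|\nabla q_i(0)\|$ are at most $C|x_i|^2/h_j$.

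*Case (F).* Here $ES_m=0$ and the central limit theorem applies directly. By the strong law, the averages of $\nabla q_i(0)$ over $i\le N$ approach $A$ uniformly in $N\ge N_1$. The strong law applies equally to the $\xi_i$ once their radius is enlarged to a fixed $t>0$. Their mean then tends to $0$ as $t\downarrow0$, by dominated convergence. Thus $\Delta\to_p0$.

*Case (S), scores.* By (a),
$$E[x\{1(\varepsilon<u)-\tau\}]=\int_0^ub(v)\,dv=b(0)u+O(u^2).$$
Setting $u=-h_jt$ and integrating against $K(t)$ gives $Eq_i(0)=O(h_j^2)$. By (7), $ES_m=o(N_m^{1/2})$ uniformly in $m$, which proves the first two claims. Dominated convergence gives $E|q_i(0)-x_i\{1(\varepsilon_i<0)-\tau\}|^2\to0$ uniformly in $i$. Hence $S_M$ is within $o_p(\sqrt n)$ of the i.i.d. sum of unsmoothed scores, which proves the last claim.

*Case (S), Hessians.* The second moments of $\xi_i$ and $\nabla q_i(0)$ are $O(N_j^{2/3})$. By (10) with $w_m=N_m$ and (7) with $\kappa=4/3$, we may replace these variables by their means in bounding $\Delta$. Uniformly in $i$,
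$$E\nabla q_i(0)=\int K(u)A(-h_ju)\,du\to A.$$
If $|x_i|\le N_j^{1/16}$, the argument of $K$ in $\xi_i$ moves by at most $N_j^{-1/240}$. The complementary event contributes at most $CN_j^{1/3-6/16}E|x|^8$ to $E\xi_i$. Since $A(u)$ is bounded,
$$E\xi_i\le C\int\sup_{|s|\le N_1^{-1/240}}|K(u+s)-K(u)|\,du+CN_1^{-1/24}.\tag{11}$$
This tends to $0$ by dominated convergence, provided that $\bar K(u)=\sup_{|s|\le1}K(u+s)$ is integrable.

To check integrability, let $L$ bound both $K$ and its Lipschitz constant. Then $K\ge K(v)/2$ within distance $K(v)/(2L)$ of $v$, so
$$K(v)^2\le2L\int_{v-1}^{v+1}K.\tag{12}$$
As $K$ has finite variance, (12) gives $\int(1+u^2)\bar K(u)^2\,du<\infty$. The Cauchy–Schwarz inequality then gives $\int\bar K<\infty$. $\square$

*Proof of Theorem 2* By Lemma 2, Lemma 1 applies with probability tending to one, and $9\Delta\Lambda n^{1/4}=o_p(\sqrt n)$. Therefore $\sqrt n\,e_M=-A^{-1}n^{-1/2}S_M+o_p(1)$, which gives both conclusions. $\square$

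### 3.3 Estimated weights

In [1] the weights come from an estimate $\hat\gamma$ in a logistic model, and the limit is understood relative to the target that these weights induce. Lemma 1 is deterministic, so it handles this case as well.

Replacing $\gamma_0$ by $\gamma$ multiplies $(y_i,x_i)$ by $\theta_i=\pi(z_i,\gamma_0)/\pi(z_i,\gamma)$, and $|\nabla_\gamma\log\theta_i|\le|z_i|$. Let $B=E\,\partial_\gamma Q(\beta_0)$, evaluated at $\gamma_0$.

**Corollary 1** *Suppose that Assumption 1 holds, with (d) valid for all $\gamma$ near $\gamma_0$. Suppose also that $K$ has finite variance and $E|z|^2<\infty$, and in case (S) that $(y,x,z)$ has finite sixteenth moments. If the algorithm uses any estimate $\hat\gamma=\gamma_0+O_p(n^{-1/2})$, then $\hat\beta^{(M)}\to_p\beta_0$ and*
$$\sqrt n\,\{\hat\beta^{(M)}-\beta_0+A^{-1}B(\hat\gamma-\gamma_0)\}\to_d\mathcal N(0,A^{-1}\Sigma A^{-1}).$$

*Proof* With probability tending to one, $|\hat\gamma-\gamma_0|\le n^{-2/5}$, and on this ball $c_\pi\le\theta_i\le1/c_\pi$. Redefine $\xi_i$ as the supremum of $\|\nabla q_i(e,\gamma)-\nabla q_i(0,\gamma_0)\|$ over $|e|,|\gamma-\gamma_0|\le N_j^{-2/5}$. It is still at most $C|x_i|^2/h_j$. Passing from $\gamma_0$ to $\hat\gamma$ increases $\Delta$ by at most $3\max_mN_m^{-1}\sum_{i\le N_m}\xi_i$.

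In case (F) this tends to $0$ as before. In case (S), split instead at $|x_i|+|\varepsilon_i|+|z_i|\le N_j^{1/40}$. On that event $\theta_i-1=O(N_j^{-3/8})=o(h_j)$, and the argument of $K$ moves by $O(N_j^{-1/60})$. The complementary event contributes $O(N_j^{1/3-14/40})$. So $E\xi_i\to0$ as in (11), and again $\Delta\to_p0$.

For the scores, put $u=-\theta_i\varepsilon_i/h_j$. Then
$$\partial_\gamma q_i(0,\gamma)=\theta_ix_i\{\mathcal K(u)-\tau+uK(u)\}(\nabla_\gamma\log\theta_i)^T.$$
By (12), $uK(u)\to0$ as $|u|\to\infty$, so this derivative is at most $C|x_i||z_i|$ in norm. By the strong law, $S_m$ changes by $O_p(N_mn^{-1/2})$ uniformly in $m$. This preserves $U\to_p0$ and $\Lambda=O_p(n^{1/4})$. Dominated convergence and the law of large numbers give
$$S_M(\hat\gamma)=S_M(\gamma_0)+nB(\hat\gamma-\gamma_0)+o_p(\sqrt n).$$
Now apply Lemma 1. $\square$

*Remark 3* In case (F), the implicit function theorem shows that $\beta_0-A^{-1}B(\hat\gamma-\gamma_0)$ is within $o_p(n^{-1/2})$ of the root of the population score with the estimated weights. The same holds in case (S) if that score is continuously differentiable in $(\beta,\gamma)$ with derivative $(A,B)$. If one centers at $\beta_0$ instead, the term $A^{-1}B(\hat\gamma-\gamma_0)$ enters the limit, as is familiar for weighted estimators [2].

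*Remark 4* The proof for case (F) applies unchanged to the logistic score $z\{\pi(z,\gamma)-R\}$ on all observations, where $R$ indicates a complete case. So the renewable estimate of $\gamma$ in [1] has the rate required in Corollary 1, provided that the expected score vanishes at $\gamma_0$, $E|z|^2<\infty$, and the information matrix is nonsingular.

## 4 Conclusion

Both proofs rest on convexity. For IPW-ADMM, convexity and the orthogonality of the local update give (5). For IPW-renewable, convexity and the bound (8) give (9), whose constant does not grow with the number of blocks. Theorem 2 is for fixed dimension and a growing first block. Nothing is claimed here when the first block stays bounded or the dimension grows.

## References

1. Fan Y, Zhou H, Zhou J, Tong T, Lin N (2026) Distributed quantile regression for big data with missing covariates. Stat Biosci. https://doi.org/10.1007/s12561-026-09528-6
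2. Sherwood B, Wang L, Zhou XH (2013) Weighted quantile regression for analyzing health care cost data with missing covariates. Stat Med 32:4967–4979
3. Boyd S, Parikh N, Chu E, Peleato B, Eckstein J (2011) Distributed optimization and statistical learning via the alternating direction method of multipliers. Found Trends Mach Learn 3:1–122
4. Chen C, He B, Ye Y, Yuan X (2016) The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. Math Program 155:57–79
5. Eckstein J, Bertsekas DP (1992) On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math Program 55:293–318
6. Moursi WM, Zinchenko Y (2018) A note on the equivalence of operator splitting methods. arXiv:1806.03353
7. Spingarn JE (1983) Partial inverse of a monotone operator. Appl Math Optim 10:247–265
8. Luo L, Song PXK (2020) Renewable estimation and incremental inference in generalized linear models with streaming data sets. J R Stat Soc B 82:69–97
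9. He X, Pan X, Tan KM, Zhou WX (2023) Smoothed quantile regression with large-scale inference. J Econom 232:367–388
10. Jiang R, Yu K (2022) Renewable quantile regression for streaming data sets. Neurocomputing 508:208–224
11. Xie J, Yan X, Jiang B, Kong L (2025) Statistical inference for smoothed quantile regression with streaming data. J Econom 249:105924
12. Cao W, Wang S, Hu X (2026) Renewable estimation in linear expectile regression models with streaming data sets. arXiv:2602.22687
13. Weng T, Guo X, Rao H (2026) Batch-stable estimation and inference for high-dimensional quantile regression with streaming data. arXiv:2612.21752
14. Gao J, Peng L, Guo X, Lian H (2026) Renewable Lasso without batch-number constraints: a gradient-enhanced approach. arXiv:2606.11738
15. Hjort NL, Pollard D (1993) Asymptotics for minimisers of convex processes. arXiv:1107.3806
16. Hájek J, Rényi A (1955) Generalization of an inequality of Kolmogorov. Acta Math Acad Sci Hungar 6:281–283
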